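# Adamic–Adar Recommendations Can Create a Strong Glass Ceiling

Claude

*Autonomous unpublished manuscript*

### A golden-ratio transition in two-group scale-free random graphs

## ABSTRACT

The Adamic–Adar index is meant to keep friend suggestions from favoring popular accounts. We determine how often it suggests each hub, in one round of recommendations on a two-group inhomogeneous random graph with $n$ nodes whose heavier degree tail has exponent $\tau\in(2,3)$. The answer changes at $\tau^*=(3+\sqrt5)/2$. For $\tau\ge\tau^*$, the largest recommendation frequency has the order of the largest degree. For $\tau<\tau^*$, barring an exact tie between model constants, one or two nodes are each suggested to order $n^{1-(\tau-2)^2}/(\log n)^{\tau-1}$ users, and every other node to polynomially fewer. The recommender can therefore create a strong (second-moment) glass ceiling between groups with the same limiting degree distribution, and we find when it does so in a one-parameter family of homophilic networks. In the same networks, neither plain counting of common neighbors nor a two-step random walk creates one. For hubs polynomially below the top we compute the exact exponent of the frequency, which has a second transition at $\tau=5/2$.

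## KEYWORDS

social recommender, Adamic–Adar, glass ceiling, homophily, scale-free graphs

## 1 INTRODUCTION

A platform that suggests whom to follow decides whose name gets seen. If its suggestions only mirror existing connections, unequal visibility is inherited from the network. If they can single out one group when the degrees give no reason to, the algorithm is itself a cause.

Stoica, Riederer and Chaintreau [14] studied this issue through the *frequency of recommendation*: give every user one suggestion and count how often each node is suggested. On Instagram data, frequencies under the Adamic–Adar index separated the genders much more sharply than degrees did. They reported similar findings for a random walk and analyzed a growth model for that walk. They concluded that such algorithms worsen existing disparities without creating new ones. The Adamic–Adar frequency itself was left without a theory.

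We ask how that frequency depends on degree, and whether it can produce a glass ceiling between two groups with the same degree distribution. We work in a two-group rank-one random graph with homophily, whose heavier degree tail has exponent $\tau\in(2,3)$. Our contributions are as follows.

- In any graph, users who lie on no cycle of length three or four recommend a node at most as often as its degree, on average. Amplification therefore needs short cycles (Section 3).
- A hub of degree about $n^\alpha$, with $0<\alpha<1/(\tau-1)$, has frequency $n^{\Phi(\alpha)+o(1)}$ for an explicit $\Phi$. Some of these hubs are polynomially amplified exactly when $\tau<5/2$ (Section 5.2).
- At the very top the threshold is $\tau^*=(3+\sqrt5)/2$, the square of the golden ratio. Below it, and barring ties, at most two *champions* polynomially outdistance everyone else. We identify them and compute their frequencies with the leading constant (Section 5.3).
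- When the groups have different tail exponents, the gap between their best-connected members widens by a power of $n$ exactly when $\tau<\tau^*$. When they have the same limiting degree law, a strong glass ceiling can appear from nothing, and we give its phase diagram (Section 5.4).
- This last effect is due to the logarithmic discount that was supposed to restrain hubs. It disappears if the discount is removed, and it is absent for the random walk (Section 6).

The golden ratio has a short explanation. Put $s=\tau-2$, and let $M=n^{1/(1+s)}$ be the scale of the largest degree. The largest hub is adjacent to a constant fraction of the nodes of degree about $M^s$. A user of degree well above $M^{s^2}$ has many neighbors among them, so this hub wins her recommendation without being her neighbor. There are about $n^{1-s^2}$ such users, and this exceeds $M$ exactly when $s^2+s<1$.

Our results are asymptotic and concern one round of suggestions on a static graph. The ceiling we create is the second-moment ceiling of [3], and a single node carries it. We do not claim a tail ceiling, or an explanation of the Instagram data.

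## 2 RELATED WORK

Avin et al. [3] formalized glass ceilings and proved that they arise in biased preferential attachment. Besides [14], the effect of recommenders on minorities has been studied through data and simulation [7, 8]. Su, Sharma and Goel [15] argued that friend-of-friend suggestions generally recommend users in proportion to their degree.

The closest rigorous results concern PageRank in multi-type preferential attachment. In the directed model its tail exponent is the same for all groups [2]. In the undirected model it equals each group's degree exponent [5], with the upper bound coming from a pointwise comparison with degree. Our Lemma 3.1 is an elementary comparison of that kind. Our main results describe how such a comparison fails when users select the highest score.

Theory for the Adamic–Adar index [1] has addressed its accuracy as a link predictor in geometric models [12, 13]. Das and Ghosh [6] found the growth rate of the number of common neighbors of a fixed pair under preferential attachment. We instead count the users for whom a node beats all its competitors. This is a graph analogue of hubness in nearest-neighbor search [11], and we know of no earlier asymptotics for it in scale-free random graphs. The idea of locating the degree scales that dominate a subgraph count is taken from [9].

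## 3 COMPARISON OF DEGREE AND RECOMMENDATION FREQUENCY

### 3.1 Recommendation algorithms

Let $G$ be a finite simple undirected graph with neighborhoods $N(u)$ and degrees $d(u)$. A *candidate* for a user $u$ is a node $v$ at distance exactly two from $u$. Its Adamic–Adar score is
$$\sum_{z\in N(u)\cap N(v)}\frac1{\log d(z)} .$$
As in [14], each user is recommended a candidate of highest score. Ties are broken uniformly and independently, and a user with no candidate receives nothing. The *frequency* $f(v)$ is the number of users who are recommended $v$.

We define $f^{\rm CN}$ in the same way from the score $|N(u)\cap N(v)|$. We define $f^{\rm RW}$ by recommending to each non-isolated user the endpoint of an independent two-step simple random walk started at that user.

### 3.2 Amplification needs short cycles

Call a node *cyclic* if it lies on a cycle of length three or four.

**Lemma 3.1.** *Let $f^\circ(v)$ count the non-cyclic users who are recommended $v$, under either score. Then*
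$$\mathbb E[f^\circ(v)\mid G]\le d(v),\qquad \mathbb E[f^\circ(v)^2\mid G]\le d(v)^2+d(v).$$
*The same bounds hold for $f^{\rm RW}(v)$.*

*Proof.* A non-cyclic user $u$ has a unique common neighbor $z$ with a candidate $v$. All $d(z)-1$ nodes of $N(z)\setminus\{u\}$ are candidates with the same score, so $v$ is chosen with probability at most $1/(d(z)-1)$. Sum over $u\in N(z)\setminus\{v\}$ and $z\in N(v)$. For the walk, the mean is $\sum_{z\in N(v)}d(z)^{-1}\sum_{u\in N(z)}d(u)^{-1}\le d(v)$. Given $G$, each count is a sum of independent indicators, which gives the second bound. ∎

The organic model of [14] adds one edge per node and creates no cycles. Adamic–Adar thus cannot amplify degrees there, and we need a different model.

## 4 MODEL AND DEFINITIONS

### 4.1 The network

We use the two-type version [4] of the Norros–Reittu graph [10]. Fix $0<r\le1/2$, and put $r_R=r$ and $r_B=1-r$.

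- *Groups.* There are $n_R=\lfloor rn\rfloor$ red nodes and $n_B=n-n_R$ blue nodes, with exponents $\tau_R\ge\tau_B=\tau\in(2,3)$.
- *Weights.* For each color $c$, fix a sequence $0<g_{c,1}<g_{c,2}<\cdots$ with $g_{c,i}/i\to1$. The $i$-th node $v_{c,i}$ of that color has weight $(g_{c,n_c+1}/g_{c,i})^{1/(\tau_c-1)}$.
- *Homophily.* Fix a symmetric positive $2\times2$ matrix $\kappa$. Nodes $u,v$ of colors $a,b$ and weights $w_u,w_v$ are joined independently with probability $p_{uv}=1-\exp(-\kappa_{ab}w_uw_v/n)$.

The choice $g_{c,i}=i$ gives *quantile weights*. Taking the two sequences to be the arrival times of independent rate-one Poisson processes gives *independent Pareto weights*, sorted within each color. In that case our results hold conditionally on almost every $g$.

### 4.2 Definitions

We write $X_n=\Theta_P(b_n)$ if $X_n/b_n$ is bounded away from $0$ and $\infty$ in probability. An event holds *whp* if its probability tends to one, and *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. The norm $\|\cdot\|$ is Euclidean.

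**Definition 4.1** (Strong glass ceiling, after [3]). For a function $\varphi$ on the nodes, let
$$\Psi(\varphi)=\frac{n_R^{-1}\sum_{v\text{ red}}\varphi(v)^2}{n_B^{-1}\sum_{v\text{ blue}}\varphi(v)^2}.$$
There is a *strong glass ceiling* against red if $\Psi(\varphi)\to0$ in probability, and against blue if $\Psi(\varphi)\to\infty$ in probability.

### 4.3 Scales and basic estimates

Put
$$s=\tau-2,\quad \gamma=\frac1{1+s},\quad M=n^\gamma,\quad D=M^s,\quad Y=D^s,\quad Q=n^{1-s^2}.$$
Then $MD=n$, $YD=n^s$ and $Q=nY^{-1-s}$. Also $Q>M$ exactly when $\tau<\tau^*$.

Write $\langle x\rangle=\min\{1,x\}$. Constants in $\lesssim,\gtrsim,\asymp$ may depend on the model. All weights are at least $1$ and $O(M)$, and $p_{uv}\asymp\langle w_uw_v/n\rangle$. If $w_uw_v\lesssim n$, then $1-p_{uv}\gtrsim1$. Since $g_{c,i}\sim i$,
$$\#\{z:w_z\ge t\}\lesssim nt^{-1-s},\qquad \#\{z\text{ blue}:t\le w_z\le2t\}\gtrsim nt^{-1-s}.\tag{1}$$
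The first bound holds for all $t\ge1$, and the second for $1\le t=o(M)$. In particular, the set $L$ of blue nodes of weight at most $2$ has size $\asymp n$.

Dyadic summation gives, for $t\ge1$ and fixed $0\le q<1+s$,
$$\sum_{w_z\ge t}w_z^q\lesssim nt^{q-1-s},\qquad\sum_{w_z\le t}w_z^2\lesssim nt^{1-s},\qquad\sum_zw_z^{1+s}\lesssim n\log n .\tag{2}$$
Hence $\sum_zw_z^2\lesssim M^2$. Splitting at $w_z=n/x$ gives, for every $x>0$,
$$\sum_zw_z\langle w_zx/n\rangle\lesssim n(x/n)^s.\tag{3}$$
The expected number $\lambda_{uv}=\sum_zp_{uz}p_{zv}$ of common neighbors therefore satisfies
$$\lambda_{uv}\lesssim w_u(w_v/n)^s,\qquad \lambda_{uv}\lesssim w_uw_v/D^2.\tag{4}$$
Finally, $\mathbb E\,d(v)\asymp w_v$ and $\mathbb E\,d(v)^2\lesssim w_v^2$. With overwhelming probability, $d(v)\asymp w_v$ for all $v$ with $w_v\ge\log^2n$. By Lemma 3.1,
$$\|d\|+\|f^\circ\|+\|f^{\rm RW}\|=O_P(M).\tag{5}$$

## 5 PROOF OF THE GLASS CEILING TRANSITION

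### 5.1 Local structure

**Lemma 5.1.** *A node $u$ of weight $y$ is cyclic with probability $\lesssim(y/Y)^2$. The expected number of cyclic nodes is $\lesssim Q$.*

*Proof.* The probability of a four-cycle through $u$ is at most $\sum_{z,z'}p_{uz}p_{uz'}\langle\lambda_{zz'}\rangle$. By (4) and (3), for each $z$,
$$\sum_{z'}p_{uz'}\langle\lambda_{zz'}\rangle\lesssim\frac yn\sum_{z'}w_{z'}\big\langle w_{z'}(w_z/n)^s\big\rangle\lesssim y(w_z/n)^{s^2}.\tag{6}$$
By (2), pairs with $w_z\ge D$ contribute $\lesssim y^2n^{-s^2}D^{s^2-s}=y^2/Y^2$. The same holds for pairs with $w_{z'}\ge D$. By the second bound in (4), pairs with both weights below $D$ contribute $\lesssim y^2n^{-2}D^{-2}(nD^{1-s})^2=y^2/Y^2$.

Triangles contribute $\sum_zp_{uz}\lambda_{uz}\lesssim y^2n^{-s}\log n$, which is smaller because $n^s=Y^2D^{1-s}$. Finally, $\sum_u\langle w_u^2/Y^2\rangle\lesssim nY^{-1-s}=Q$. ∎

**Lemma 5.2.** *If $w_v\to\infty$, then whp $f(v)$, $f^{\rm CN}(v)$ and $f^{\rm RW}(v)$ are all $\gtrsim w_v$.*

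*Proof.* Let $X$ count pairs $z,u\in L$ with $N(z)=\{u,v\}$ and $N(u)=\{z\}$. Each pair qualifies with probability $\asymp w_v/n^2$, so $\mathbb EX\asymp w_v$. Distinct overlapping pairs cannot both qualify. The events for disjoint pairs share only four required non-edges, each of probability $1-O(1/n)$. Thus $\operatorname{Var}X\le\mathbb EX+O(1/n)(\mathbb EX)^2$, and $X\gtrsim w_v$ whp. Each such $u$ has $v$ as its only candidate, and its walk ends at $v$ with probability $1/2$. ∎

**Lemma 5.3.** *With probability $1-O(e^{-\Omega(y)})$, a node $u$ of weight $y$ shares a neighbor of degree two with some candidate. Its best score is then at least $1/\log2$.*

*Proof.* Split $L\setminus\{u\}$ into halves $L_1,L_2$ and reveal the edges at $u$. By Chernoff bounds, with the stated probability there is a set $Z\subseteq N(u)\cap L_1$ of size $\asymp y$, and at least half of $L_2$ lies outside $N(u)$.

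Independently for each $z\in Z$, with probability $\gtrsim1$, $z$ has exactly one neighbor outside $Z\cup\{u\}$ and this neighbor is in $L_2\setminus N(u)$. With the stated probability, at least $\eta y$ nodes of $Z$ have this property, for a constant $\eta>0$. The number of edges inside $Z$ has mean $O(y^2/n)=o(y)$, so it is below $\eta y/2$ with the stated probability. One of those $\eta y$ nodes then has degree two. ∎

### 5.2 Hubs below the top

**Theorem 5.4.** *Let $v$ be a node of either color with weight $n^{\alpha+o(1)}$, where $0<\alpha<\gamma$. Then, in probability,*
$$\frac{\log f(v)}{\log n}\to\Phi(\alpha):=\max\{\alpha,\ (1+2s-s^2)\alpha-s\}.$$
*We have $\Phi(\alpha)>\alpha$ exactly when $\alpha>1/(4-\tau)$. Such an $\alpha$ exists exactly when $\tau<5/2$.*

*Proof.* The last two sentences are algebra. Put $x=w_v$ and $F=x^{1+2s-s^2}n^{-s}$. Fix a small $\varepsilon>0$ and put $x'=xn^\varepsilon$.

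*Lower bound.* By Lemma 5.2 we may assume $\alpha>1/(2-s)$. Let $t_1=x^sn^{-\varepsilon}$ and $t_2=n/x$, and let $S_i$ be the set of blue neighbors of $v$ with weight in $[t_i,2t_i]$. These ranges are disjoint and contain neither $v$ nor a node of $L$. By (1), whp $|S_i|\gtrsim xt_i^{-s}$. Condition on $S_1$ and $S_2$.

Let $X$ count the $u\in L$ with $N(u)=\{z_1,z_2\}$ for some $z_i\in S_i$. Then
$$\mathbb EX\asymp|S_1||S_2|\,t_1t_2/n\gtrsim Fn^{-\varepsilon(1-s)}.$$
The events for two users share only one required non-edge, so $X\ge\mathbb EX/2$ whp, as in Lemma 5.2.

By (4), $z_1$ and $z_2$ have a common neighbor other than $u,v$ with probability $\lesssim t_1(t_2/n)^s=n^{-\varepsilon}$. This event is independent of the edges $uz_1,uz_2$. By Markov's inequality, whp it affects only $o(\mathbb EX)$ of the counted users. For the others, $v$ is the unique best candidate.

*Upper bound.* We split the users $u$ by their weight $y$. By (1), there are $\lesssim x'(x'/n)^s\le x'$ users with $y\ge n/x'$. Two ranges remain.

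*Users with $y\le n^\varepsilon$.* For a nonempty set $S$ avoiding $u$ and $v$, let $Z_S$ count the nodes outside $S\cup\{u,v\}$ that are adjacent to all of $S$ and not to $u$. If $N(u)\cap N(v)=S$, all these nodes are candidates that score at least as much as $v$. So $v$ is chosen with probability at most $1/(1+Z_S)$.

The variable $Z_S$ is a sum of independent indicators, and it is independent of the edges between $S$ and $\{u,v\}$. Also
$$\mathbb E\frac1{1+Z_S}=\int_0^1\mathbb E\,t^{Z_S}\,dt\le\int_0^1e^{-(1-t)\mathbb EZ_S}dt\le\Big\langle\frac1{\mathbb EZ_S}\Big\rangle .$$
Therefore
$$\mathbb P(u\text{ is recommended }v)\le\sum_S\Big\langle\frac1{\mathbb EZ_S}\Big\rangle\prod_{z\in S}p_{uz}p_{zv}.\tag{7}$$

For $S=\{z\}$, the nodes of $L$ give $\mathbb EZ_S\gtrsim w_z$. Summed over $u$, these terms contribute $\lesssim\sum_zp_{zv}\lesssim x$.

By (4), $\lambda_{uv}\le n^{-\Omega(1)}$. For a large constant $J$, the sets with $|S|\ge J$ thus contribute at most $2\lambda_{uv}^J\le1/n$ to (7).

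For $2\le|S|<J$, let $K=\max\kappa/\min\kappa$ and use the blue nodes $v'$ of weight in $[Kx,2Kx]$. They satisfy $p_{zv'}\ge p_{zv}$ and $1-p_{uv'}\gtrsim1$, and there are $\gtrsim m:=nx^{-1-s}\to\infty$ of them. So $\mathbb EZ_S\gtrsim m\prod_{z\in S}p_{zv}$. Since $\langle1/t\rangle\le t^{s-1}$, the sets of size $j$ contribute to (7)
$$\lesssim m^{s-1}\Big(\sum_zp_{uz}p_{zv}^s\Big)^j\lesssim m^{s-1}\big(n^\varepsilon(x/n)^s\log n\big)^j,$$
by (2). The term $j=2$ dominates, and $nm^{s-1}(x/n)^{2s}=F$. This range of users therefore contributes $\lesssim x+Fn^{2\varepsilon}\log^2n$ in expectation.

*Users with $n^\varepsilon<y<n/x'$.* At most $n^\varepsilon d(v)$ users share with $v$ a neighbor of degree at most $n^\varepsilon$. We show that whp no other user in this range is recommended $v$. By Lemma 5.3, such a user would need at least $\varepsilon\log_2n$ common neighbors with $v$.

Put $\Lambda(t)=\sum_z\langle yw_z/n\rangle\langle tw_z/n\rangle$. We claim that
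$$\Lambda(x')\gtrsim n^{\varepsilon s}\Lambda(x).\tag{8}$$
Terms with $w_z\le n^\varepsilon$ are multiplied by $n^\varepsilon$ when $x$ becomes $x'$. A nonempty dyadic range $(t,2t]$ with $t\ge n^\varepsilon$ contributes $\lesssim nt^{-1-s}\langle yt/n\rangle\langle xt/n\rangle$ to $\Lambda(x)$. The range $[tn^{-\varepsilon},2tn^{-\varepsilon}]$ contains $\gtrsim n^{\varepsilon(1+s)}nt^{-1-s}$ nodes, each contributing at least $n^{-\varepsilon}\langle yt/n\rangle\langle xt/n\rangle$ to $\Lambda(x')$. Summing over the ranges proves (8).

Now $\lambda_{uv}\lesssim\Lambda(x)$. If $\Lambda(x)\le n^{-\varepsilon s/2}$, then $u$ and $v$ have $\varepsilon\log_2n$ common neighbors with probability at most $\lambda_{uv}^{\varepsilon\log_2n}=n^{-\omega(1)}$.

Otherwise, the following statements hold with overwhelming probability, by Chernoff bounds.

- The score of $v$ is $\lesssim n^{2\varepsilon s/3}\Lambda(x)$.
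- Every blue $v'\ne u$ of weight in $[x',2x']$ has $\gtrsim n^{\varepsilon s}\Lambda(x)$ common neighbors with $u$. This uses (8) and $\lambda_{uv'}\gtrsim\Lambda(x')-2$.
- Some such $v'$ is not adjacent to $u$, since there are $n^{\Omega(1)}$ of them and $yx'\le n$.

Each common neighbor adds at least $1/\log n$ to the score, so this $v'$ beats $v$. A union bound over $u$ completes this range.

Altogether $f(v)\le n^{3\varepsilon}(x+F)$ whp. Let $\varepsilon\to0$ in both bounds. ∎

### 5.3 The champions

Let $\mathcal H=\{c:\tau_c=\tau\}$ be the set of colors with the heavier tail. For $a,c\in\mathcal H$, define
$$A_{ac}=\frac{(1+s)\Gamma(1-s)}{s}\Big(\frac{r_c}{g_{c,1}}\Big)^{s\gamma}\sum_{b\in\mathcal H}r_b\,\kappa_{ab}\,\kappa_{bc}^{\,s},\qquad A_a=\max_{c\in\mathcal H}A_{ac}.$$
We say that there are *no ties* if each of these maxima is attained at a single color $c$. This is automatic when $\tau_R>\tau_B$. The *champion* of color $a$ is then $v_a^*=v_{c,1}$, where $c$ is the maximizer.

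Put $k=\log_2D$ and $y_a=kY/A_a$. Call a recommendation *cheap* if the user and the recommended node share a neighbor of degree two. A node $v$ receives at most $d(v)$ cheap recommendations.

**Lemma 5.5.** *Assume no ties. Fix a sufficiently small $\varepsilon>0$, and then a sufficiently small $\delta>0$. For large $n$, each user $u$ of color $a\in\mathcal H$ and weight $y\in[Yn^{-\delta},Yn^\delta]$ satisfies the following with probability at least $1-n^{-3\delta}$:*

1. *its recommendation is cheap or is $v_a^*$;*
2. *it is $v_a^*$ if $y\ge(1+\varepsilon)y_a$;*
3. *it is cheap if $y\le(1-\varepsilon)y_a$.*

*Proof.* Fix a small $\theta\in(0,\varepsilon/4)$ before choosing $\delta$. A *bridge* is a node of weight in $[D^{1-\theta},D^{1+\theta}]$. For small $\theta$ and $\delta$, neither $u$ nor any node of weight $\asymp M$ is a bridge, and $yD^{1+\theta}=o(n)$. Let $K_v$ count the bridges adjacent to both $u$ and $v$. It is a sum of independent indicators. Put $\ell=A_ay/Y=ky/y_a$.

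*Means.* Let $v=v_{c,i}$ with $c\in\mathcal H$ and $i$ fixed. Uniformly over bridges $z$ of color $b$, we have $p_{uz}\sim\kappa_{ab}yw_z/n$. For $b\in\mathcal H$, the number of color-$b$ nodes of weight at least $t$ is $\sim r_bnt^{-1-s}$, uniformly over the bridge range. Summation by parts shows that these bridges contribute to $\mathbb EK_v$
$$\sim\kappa_{ab}\,y\,r_b(1+s)\int_0^\infty t^{-1-s}\big(1-e^{-\kappa_{bc}tw_v/n}\big)dt=\kappa_{ab}\,y\,r_b\frac{(1+s)\Gamma(1-s)}s\Big(\frac{\kappa_{bc}w_v}n\Big)^s.$$
Here the boundary terms and the truncation are negligible because $n/w_v\asymp D$. If $R\notin\mathcal H$, red bridges contribute $\lesssim yD^{-(1-\theta)(\tau_R-2)}=o(y/Y)$ for small $\theta$. Hence
$$\mathbb EK_v\sim A_{ac}\,(g_{c,1}/g_{c,i})^{s\gamma}\,y/Y .$$
In particular $\mathbb EK_{v_a^*}\sim\ell$.

By (4), $\mathbb EK_{v_{c,i}}\lesssim\ell\, i^{-s\gamma}$ for all $c$ and $i$, and $\mathbb EK_v=o(\ell)$ uniformly over nodes whose color is not in $\mathcal H$. Since there are no ties, there is $\beta\in(0,1/4)$, depending only on the model, such that for large $n$
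$$\mathbb EK_v\le(1-3\beta)\ell\qquad\text{for all }v\notin\{u,v_a^*\}.$$
We take $\varepsilon\le\beta$.

*Good events.* Put $T=\max\{(1-2\beta)\ell,\ k/2\}$, and consider five events.

(E1) *The user $u$ has no neighbor heavier than $D^{1+\theta}$.* In particular it is not adjacent to $v_a^*$. By (2), this fails with probability $\lesssim(y/Y)D^{-\theta s}$.

(E2) *No other node has two common neighbors with $u$ of which one is lighter than $t=D^{1-\theta}$.* By (2) and (4), this fails with probability
$$\lesssim\sum_v\frac{yw_vt^{1-s}}n\cdot y\Big(\frac{w_v}n\Big)^s\lesssim(y/Y)^2D^{-\theta(1-s)}\log n .$$

(E3) *The best score for $u$ is at least $1/\log2$, and all bridges have degree in $[D^{1-2\theta},D^{1+2\theta}]$.* This holds with overwhelming probability, by Lemma 5.3 and concentration of degrees.

(E4) *$K_v<T$ for all $v\notin\{u,v_a^*\}$.* If $\mathbb EK_v\le\rho T$ with $\rho<1$, Chernoff's bound gives $\mathbb P(K_v\ge T)\le(\rho e^{1-\rho})^T$. We may always take $\rho=1-\beta$. For $v=v_{c,i}$ with $i$ above a constant, we may take $\rho=i^{-s\gamma/2}/(2e)$. Summing over $v$ bounds the failure probability by $e^{-\Omega(T)}\le n^{-\Omega(1)}$.

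(E5) *$|K_{v_a^*}-\ell|\le(\varepsilon/4)\max\{\ell,k\}$.* By Bernstein's inequality, this fails with probability at most $n^{-\Omega(\varepsilon^2)}$.

The total failure probability is $O(n^{2\delta-\eta})$ for some $\eta>0$ that does not depend on $\delta$. For small $\delta$ this is at most $n^{-3\delta}$.

*The winner.* Assume all five events. A candidate with one common neighbor scores at most $1/\log2$, with equality only if that neighbor has degree two. By (E1) and (E2), a candidate $v$ with two or more common neighbors shares only bridges with $u$. Its score then lies between
$$\frac{K_v}{(1+2\theta)\log D}\quad\text{and}\quad\frac{K_v}{(1-2\theta)\log D}.\tag{9}$$

No such $v\ne v_a^*$ can win. If $T=k/2$, its score is below $1/\log2$. Otherwise $\ell>k/2$, so (E5) gives $K_{v_a^*}\ge(1-\beta)\ell$, while $K_v<(1-2\beta)\ell$. Since $\theta<\beta/4$, (9) shows that $v_a^*$ beats $v$. Together with (E3), this proves the first claim.

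If $\ell\ge(1+\varepsilon)k$, then $K_{v_a^*}\ge(1+\varepsilon/2)k$. The champion scores more than $1/\log2$, so it wins. If $\ell\le(1-\varepsilon)k$, then $K_{v_a^*}\le(1-3\varepsilon/4)k$. By (9) the champion cannot win with two or more common neighbors, so the recommendation is cheap. ∎

**Theorem 5.6.**

1. *If $\tau\ge\tau^*$, then $\|f\|=O_P(M)$, and $f(v_{c,1})=\Theta_P(M)$ for each $c\in\mathcal H$.*
2. *If $\tau<\tau^*$ and there are no ties, then each champion $v$ satisfies*
$$f(v)=(1+o_P(1))\;n^{1-s^2}\sum_{a\in\mathcal H:\ v_a^*=v}r_a\Big(\frac{A_a}{s\gamma\log_2n}\Big)^{1+s}.$$
*Moreover, for some $\eta>0$, whp the sum of $f(v)^2$ over all other nodes is at most $Q^2n^{-\eta}$.*

*Proof.* The norm $\|f\|$ is at most $\|f^\circ\|$ plus the number of cyclic nodes. By (5) and Lemma 5.1 it is $O_P(M+Q)$. With Lemma 5.2, this proves part 1.

For part 2, take $\varepsilon$ and $\delta$ as in Lemma 5.5. Call a user *exceptional* if it belongs to a class in the table below. The bounds follow from (1), (2) and Lemmas 5.1 and 5.5.

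| Class | Expected size, up to a constant |
|---|---|
| Cyclic, with weight below $Yn^{-\delta}$ | $Qn^{-\delta(1-s)}$ |
| Weight above $Yn^\delta$ | $Qn^{-\delta(1+s)}$ |
| Color not in $\mathcal H$, with weight at least $Yn^{-\delta}$ | $QY^{\tau-\tau_R}n^{\delta(\tau_R-1)}$ |
| Covered by Lemma 5.5, but its conclusion fails | $Qn^{\delta(1+s)-3\delta}$ |

The third class is empty unless $\tau_R>\tau$. For small $\delta$, whp there are at most $Qn^{-\Omega(1)}$ exceptional users.

Let $e(v)$ count the recommendations of $v$ that are cheap, or are made to a non-cyclic or exceptional user. Since $M\le Qn^{-\Omega(1)}$, (5) gives $\|e\|\le Qn^{-\Omega(1)}$ whp. Every remaining recommendation gives $v_a^*$ to a user of color $a\in\mathcal H$ and weight above $(1-\varepsilon)y_a$. Thus $f=e$ away from the champions, which proves the last claim.

Conversely, every non-exceptional user of color $a\in\mathcal H$ and weight at least $(1+\varepsilon)y_a$ is recommended $v_a^*$. The number of color-$a$ users with weight above $(1\pm\varepsilon)y_a$ is
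$$\sim(1\pm\varepsilon)^{-1-s}\,r_aQ(A_a/k)^{1+s}.$$
The error $Qn^{-\Omega(1)}$ is negligible in comparison. Let $\varepsilon\to0$ and use $k=s\gamma\log_2n$. ∎

### 5.4 Widening and creating a ceiling

We first treat networks in which red already has the lighter tail.

**Corollary 5.7.** *Let $\tau_R>\tau_B$ and $\gamma_R=1/(\tau_R-1)$. Then*
$$\frac{f(v_{B,1})}{f(v_{R,1})}=n^{\Delta+o_P(1)}\,\frac{d(v_{B,1})}{d(v_{R,1})},\qquad \Delta=\big(1-s^2-\gamma\big)^+-\big(\Phi(\gamma_R)-\gamma_R\big).$$
*We have $\Delta>0$ if $\tau<\tau^*$, and $\Delta=0$ otherwise.*

*Proof.* The formula follows from Theorems 5.4 and 5.6. Moreover, $1-s^2-\gamma=s\gamma(1-s-s^2)$ and $0\le\Phi(\gamma_R)-\gamma_R\le s\gamma(1-2s)^+$. If $\tau<\tau^*$, then $1-s-s^2>(1-2s)^+$. Otherwise $s>1/2$, and both terms of $\Delta$ vanish. ∎

Now take $\tau_R=\tau_B$. For $\kappa_0>0$ and a homophily level $h\ge0$, define the *balanced kernel*
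$$\kappa_{RB}=\kappa_0,\qquad\kappa_{aa}=\kappa_0\xi_a,\qquad\xi_a=1+h/r_a .$$
Then $\sum_br_b\kappa_{ab}=\kappa_0(1+h)$ for both colors $a$, so the two groups have the same limiting mixed Poisson degree law [4]. This is a form of the differentiated homophily of [14], with $1/\xi_a$ in the role of the acceptance probability. Writing $b$ for the color other than $a$, put
$$\sigma_a(h)=\frac{r_a\xi_a^{1+s}+r_b}{r_a\xi_a+r_b\xi_b^{\,s}} .$$

**Theorem 5.8.** *Let $\tau_R=\tau_B$ and let the kernel be balanced. Then $\Psi(d)=\Theta_P(1)$, so degrees show no strong glass ceiling. The frequencies behave as follows.*

1. *If $\tau\ge\tau^*$, then $\Psi(f)=\Theta_P(1)$.*
2. *Let $\tau<\tau^*$ and $r<1/2$, with quantile weights. The equation $\sigma_R(h)=((1-r)/r)^{s\gamma}$ has a unique root $h_c>0$. For $h<h_c$ there is a strong glass ceiling against red, with $\Psi(f)\le n^{-\Omega(1)}$ whp. For $h>h_c$ we have $\Psi(f)=\Theta_P(1)$.*
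3. *Let $\tau<\tau^*$, with independent Pareto weights. Conditionally on $g$, there is a strong glass ceiling against color $a$ for a set of $g$ of probability*
$$\frac{r_b}{r_b+r_a\,\sigma_a(h)^{1/(s\gamma)}} .$$
*For almost every $g$ outside these two sets, $\Psi(f)=\Theta_P(1)$.*

*Proof.* The claim on degrees follows from (5), since whp $d(v_{c,1})\asymp M$ for both colors. Part 1 follows in the same way from Theorem 5.6.

Let $\tau<\tau^*$. By Theorem 5.6, if the two champions coincide, there is a strong ceiling against the other color, at a polynomial rate. If they differ, then $\Psi(f)=\Theta_P(1)$. From the definition of $A_{ac}$, the champion of color $a$ is $v_{b,1}$ if
$$\sigma_a<\Big(\frac{r_b/g_{b,1}}{r_a/g_{a,1}}\Big)^{s\gamma},\tag{10}$$
and it is $v_{a,1}$ if the opposite strict inequality holds. Bernoulli's inequality gives
$$r_a(\xi_a^{1+s}-\xi_a)\ge sh\ge r_b(\xi_b^{\,s}-1),$$
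so $\sigma_a\ge1$ for both colors. Hence (10) forces $v_{b,1}$ to be the champion of color $b$ as well. Outside ties, the ceiling against $a$ therefore occurs exactly when (10) holds.

For quantile weights, $g_{c,1}=1$, and the champion of blue is always blue. The numerator of $\sigma_R$ is convex in $h$ and its denominator is concave. The numerator minus $((1-r)/r)^{s\gamma}$ times the denominator is thus convex. It is negative at $h=0$ and tends to infinity, so it has one positive zero. This proves part 2.

For Pareto weights, $g_{R,1}$ and $g_{B,1}$ are independent standard exponentials, and ties have probability zero. Inequality (10) says that an exponential of rate $r_b$ is smaller than an independent exponential of rate $r_a\sigma_a^{1/(s\gamma)}$. This proves part 3. ∎

At $h=0$ with Pareto weights, color plays no role in how the graph is generated. Even so, for $\tau<\tau^*$ a strong ceiling appears almost surely. It is against the minority with probability $1-r$ and against the majority with probability $r$. In part 2, strong homophily protects the minority by giving it a champion of its own.

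## 6 EXTENSIONS

The discount $1/\log d(z)$ forces a hub to share about $\log_2D$ bridges with a user before it beats a single neighbor of degree two. At that level the counts concentrate, and the leading hub wins almost every contest. Without the discount two bridges suffice, and the leading hubs share the users.

**Theorem 6.1.** *Let $\tau\in(2,3)$, and fix $c\in\mathcal H$ and $i\ge1$. Then both $\|f^{\rm RW}\|$ and $f^{\rm RW}(v_{c,i})$ are $\Theta_P(M)$, and both $\|f^{\rm CN}\|$ and $f^{\rm CN}(v_{c,i})$ are $\Theta_P(M+Q)$. In particular, if $\tau_R=\tau_B$, neither recommender has a strong glass ceiling, for any positive kernel.*

*Proof.* The upper bounds follow from (5) and Lemma 5.1, and Lemma 5.2 gives the lower bounds of order $M$. It remains to bound $f^{\rm CN}(v)/Q$ away from zero for $v=v_{c,i}$.

Fix a small $\varepsilon>0$; the implied constants below do not depend on it. Let $U$ and $H$ be the sets of blue nodes with weights in $[\varepsilon Y,2\varepsilon Y]$ and $[\varepsilon D,2\varepsilon D]$. Then $|U|\gtrsim Q$, and whp $S=N(v)\cap H$ has size $\asymp\varepsilon^{-s}n^{1-s}$. Each edge between $U$ and $H$ has probability $\asymp\varepsilon^2n^{s-1}$. Given $S$, the users in $U$ independently have at least two neighbors in $S$, each with probability $\asymp\varepsilon^{4-2s}$. So whp $\gtrsim\varepsilon^{4-2s}|U|$ of them do.

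The expected number of four-cycles $u\,z\,v\,z'$ with $u\in U$ and $z,z'\in H$ is $\lesssim\varepsilon^{4-2s}|U|$. Condition on the four edges of one such cycle. The edge $uv$ is present with probability $o(1)$. If it is absent, $v$ wins unless another candidate has two common neighbors with $u$. There are three ways for this to happen.

- They are $z$ and $z'$. By (4), this has probability $\lesssim\varepsilon^2$.
- Exactly one of them is $z$ or $z'$. By (6), this has probability $\lesssim\varepsilon Y(D/n)^{s^2}=\varepsilon$.
- Neither is $z$ or $z'$. By Lemma 5.1, this has probability $\lesssim\varepsilon^2$.

In each case the additional edges required are distinct from the four conditioned ones. By Markov's inequality, with probability $1-O(\varepsilon)-o(1)$ at least half of the users counted above are recommended $v$. Then $f^{\rm CN}(v)\gtrsim\varepsilon^{4-2s}Q$, and $\varepsilon$ was arbitrary. ∎

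## 7 CONCLUSIONS

In two-group scale-free random graphs, Adamic–Adar recommendations amplify the top of the degree hierarchy by a power of $n$ exactly when $\tau<(3+\sqrt5)/2$, barring ties. In that range they can create a strong glass ceiling between groups with the same limiting degree law, while common-neighbor counting and the two-step walk cannot. Fairness findings for one friend-of-friend algorithm thus need not transfer to another. A large second-moment gap in recommendation frequency may also reflect only the color of one node.

We leave open the exact exponents of the hubs ranked just below the champions, the case of ties, and what happens when accepted suggestions are added to the graph.
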